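# A Short Proof of the Error Bound for Multiresolution Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiresolution (MRA) self-attention evaluates a few blocks of the attention matrix exactly and replaces each remaining block by one number. Its main guarantee, due to Zeng et al. (2022), bounds the relative Frobenius error. The published proof expands this error into moments and controls them with Jensen's inequality and a converse inequality of Simić. We prove the same bound, with the same hypotheses and constant, from the monotonicity of the exponential. An entry and its approximation lie in a common interval, so they differ by at most its length. The argument is entrywise and applies to any number of scales. A separate short calculation improves the bound by a factor of two, which is the best possible uniform factor.

## 1. Introduction

Self-attention (Vaswani et al., 2017) assigns a weight to every pair of tokens, so a sequence of length $n$ requires $n^2$ weights. Many efficient Transformers save work by computing the large weights carefully and summarizing the small ones. For any such method, one wants to know how much error the summaries introduce.

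**MRA.** The scheme of Zeng et al. (2022) cuts the attention matrix into square regions, scores each region by exponentiating its mean logit, and refines the regions with the highest scores. Their main theoretical result, Proposition 4.5, bounds the error in terms of the refinement budget, the cutoff score, and the range $r$ of the logits within a region. The range enters through the constant $1+e^{2r}-2e^r$, which they obtain from an upper bound on the gap in Jensen's inequality.

**Contributions.** The **goal** of this paper is a simpler proof of that result. The constant equals $(e^r-1)^2$, the squared length of the interval $[1,e^r]$, and reading it this way reduces the proof to one estimate on one entry. We state the result in §3 and prove it in §A.1, without auxiliary lemmas or cited inequalities. In §4 we give two refinements, neither of which is needed for the main proof.

## 2. Preliminaries: Self-attention and MRA

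This section fixes the notation and describes the existing analysis.

### 2.1. Self-attention

For queries and keys $Q,K\in\mathbb{R}^{n\times d}$, let $\mathcal{P}=QK^T$ be the matrix of logits. The unnormalized attention matrix $\mathcal{A}$ has entries $\mathcal{A}_{i,j}=\exp(\mathcal{P}_{i,j})$. Our upper bounds hold for every real matrix $\mathcal{P}$.

**Related Work on Block Approximations.** Enclosing a block of kernel values between its two extremes is an old idea. It underlies the dual-tree kernel summation of Gray & Moore (2003); see Lee & Gray (2006, §5) and Holmes et al. (2007, §3.3), where a block is replaced by the midpoint of its extreme values. Our proof applies this idea to MRA attention. What we add is the observation that it already gives the exact bound of Zeng et al.

For attention, Vyas et al. (2020) bound the effect of replacing a query by a cluster centroid, using the Lipschitz continuity of softmax. Zhang et al. (2026) bound the distance from a logit to its block mean through the norms and radii of the queries and keys. Yu et al. (2026) express the $\ell_1$ weight error of mean-logit proxies through the mass and spread of each cluster. These results concern other schemes and error measures. The only earlier proof of the MRA bound that we know is the original one.

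### 2.2. Multiresolution Approximation

Let $s$ divide $n$. A *region of scale $s$* is a set of index pairs
$$
S=\{sx-s+1,\dots,sx\}\times\{sy-s+1,\dots,sy\},\qquad 1\le x,y\le n/s.
$$
Write $\operatorname{avg}_S$ for the average over $(i,j)\in S$. The *score* of $S$ is
$$
\mu_S=\exp(\operatorname{avg}_S\mathcal{P}_{i,j}).
$$
In the notation of Zeng et al., $S=\operatorname{supp}(B^s_{x,y})$ and $\mu_S=\mu_{s,x,y}$.

Their algorithm takes decreasing scales $R=\{s_0,\dots,s_k\}$, each dividing the previous one, and budgets $m_1,\dots,m_k$. It starts with all regions of scale $s_0$. Step $\ell$ selects the $m_\ell$ highest-scoring current regions of scale $s_{\ell-1}$, with ties broken arbitrarily, and splits them into regions of scale $s_\ell$. The approximation $\hat{\mathcal{A}}$ equals $\mu_S$ on each region $S$ of the final partition. In particular, it is exact on regions of scale $1$.

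For $R=\{b,1\}$, the algorithm therefore computes $m_1$ regions of scale $b$ exactly. We call the other regions of scale $b$ *unrefined*.

**The existing analysis.** Put $\mu_S^*=\operatorname{avg}_S\mathcal{A}_{i,j}$ and $\mu_S'=\operatorname{avg}_S\mathcal{A}_{i,j}^2$. Zeng et al. (2022, §A.3) expand
$$
\operatorname{avg}_S(\mathcal{A}_{i,j}-\mu_S)^2=\mu_S'-2\mu_S\mu_S^*+\mu_S^2 .
$$
They bound $\mu_S^*$ from below by Jensen's inequality. They bound $\mu_S'$ from above by a theorem of Simić (2009): if $f$ is convex on $[u,v]$ and $z_1,\dots,z_N\in[u,v]$, then
$$
\frac1N\sum_{h=1}^N f(z_h)-f\Big(\frac1N\sum_{h=1}^N z_h\Big)\le f(u)+f(v)-2f\Big(\frac{u+v}{2}\Big). \tag{1}
$$
Finally, they compare with the cutoff score and sum over the unrefined regions. We keep this last step. The expansion, the two moments, Jensen's inequality and (1) are all removed.

## 3. Entrywise view of the Error

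The result to be proved is the following.

**Proposition 3.1** (Zeng et al., 2022, Proposition 4.5). *Take $R=\{b,1\}$ and $1\le m_1\le (n/b)^2$, and denote by $\delta$ the $m_1$-th largest score at scale $b$. Let $r>0$. Suppose that the logits in each region of scale $b$ lie in an interval $[a,a+r]$, where $a$ may depend on the region. Then, with $C_{2r}=1+e^{2r}-2e^r$,*
$$
\frac{\|\hat{\mathcal{A}}-\mathcal{A}\|_F}{\|\mathcal{A}\|_F}\le\sqrt{\frac{(n^2-m_1b^2)\,C_{2r}\,\delta^2}{\sum_{i,j=1}^n\exp(2\mathcal{P}_{i,j})}}. \tag{2}
$$

Each factor in the numerator has a direct meaning. There are $n^2-m_1b^2$ unrefined entries. Each of them shares the interval $[e^a,e^{a+r}]$ with its approximation, and the squared length of this interval is at most $C_{2r}\delta^2$. This is the whole argument, and it is written out in §A.1.

*Remark 3.2.* There is a reason that the two proofs give the same constant. The original applies (1) to $f(z)=e^{2z}$. For this function, the right side of (1) is $(e^v-e^u)^2$, the squared length of $[e^u,e^v]$.

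*Remark 3.3.* Zeng et al. (2022, §4.2) already note that $\log(\mathcal{A}_{i,j}/\mu_S)$ is the difference between a logit and its regional mean. They use this entrywise observation to motivate their selection rule, and then prove (2) through moments.

*Remark 3.4.* Our proof uses the definition of the score only to see that $\mu_S\in[e^a,e^{a+r}]$. So (2) remains true if any numbers in these intervals serve as the scores, both for ranking and for filling the regions. Examples are the largest entry of $\mathcal{A}$ in $S$ and a sampled entry.

## 4. Two Refinements

We now ask what else follows at little cost. The proofs are in §A.2.

### 4.1. What happens with more scales?

Zeng et al. prove their bound for two scales and remark that it extends to more. The entrywise argument gives this extension directly. Let $s_k=1$, and assume each budget is positive and at most the number of available regions. Let $\delta_\ell$ be the lowest score among the regions split at step $\ell$. Let $N_\ell$ be the number of entries in regions of scale $s_{\ell-1}$ in the final partition.

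**Proposition 4.1.** *Suppose that, for $1\le\ell\le k$, the logits in each final region of scale $s_{\ell-1}$ lie in an interval of length $r_\ell$. Then*
$$
\|\hat{\mathcal{A}}-\mathcal{A}\|_F^2\le\sum_{\ell=1}^k N_\ell\,(e^{r_\ell}-1)^2\,\delta_\ell^2 .
$$
*Moreover, with $r=\max_\ell r_\ell$, we have $\|\hat{\mathcal{A}}-\mathcal{A}\|\le(e^r-1)\|\mathcal{A}\|$ in both the Frobenius and the spectral norm.*

The first bound charges each scale according to its own cutoff and range. The second shows that a small range gives a small relative error, whatever the budgets.

### 4.2. Can we improve the constant?

An interval estimate ignores the fact that the logits cannot all be at distance close to $r$ from their mean. To use this fact, we combine two standard devices: the variance bound of Popoviciu (1935), and the control of higher moments by the variance, as in Bennett (1962). Both are derived within the proof.

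**Lemma 4.2.** *Suppose that the logits in a region $S$ lie in $[a,a+r]$, and let $C_r=1+e^r-2e^{r/2}$. Then*
$$
\operatorname{avg}_S(\mathcal{A}_{i,j}-\mu_S)^2\le\tfrac14C_{2r}\,\mu_S^2
\qquad\text{and}\qquad
0\le\mu_S^*-\mu_S\le\tfrac12C_r\,\mu_S .
$$

Summing the first estimate over the unrefined regions sharpens the main bound.

**Proposition 4.3.** *Under the hypotheses of Proposition 3.1, inequality (2) holds with its right side multiplied by $1/2$. No smaller absolute constant can replace $1/2$.*

The optimality is witnessed as $r\to0$. We do not claim that the improved bound is tight for each fixed $r$.

*Remark 4.4.* The second estimate in Lemma 4.2 recovers Lemma 4.1 of Zeng et al. with half the constant. That lemma assumes that the queries and keys of a region have $\ell_p$ norm at most $\beta_1$, and that each of the two families has $\ell_q$ diameter at most $\beta_2$, where $1/p+1/q=1$. As those authors show, one can then take $r=2\beta_1\beta_2$, because Hölder's inequality gives
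$$
\mathcal{P}_{i,j}-\mathcal{P}_{i',j'}=(Q_i-Q_{i'})K_j^T+Q_{i'}(K_j-K_{j'})^T\le2\beta_1\beta_2 .
$$

## 5. Conclusion

The error bound for MRA self-attention is a sum of identical bounds on individual entries, each of which is the length of an interval. It needs no convexity, and it does not depend on mean pooling. Using the mean gains a further factor of two. Like the original result, our bounds concern the unnormalized attention matrix and grow exponentially with the range of the logits in a region.

## A. Appendix

### A.1. Analysis of the Main Bound

**Proof of Proposition 3.1.** Let $(i,j)$ lie in an unrefined region $S$. The logits in $S$ lie in $[a,a+r]$, and so does their average. Hence both $\mathcal{A}_{i,j}$ and $\hat{\mathcal{A}}_{i,j}=\mu_S$ lie in $[e^a,e^{a+r}]$. Since $S$ was not selected, $e^a\le\mu_S\le\delta$, and therefore
$$
|\hat{\mathcal{A}}_{i,j}-\mathcal{A}_{i,j}|\le e^a(e^r-1)\le\delta\,(e^r-1)=\delta\sqrt{C_{2r}} .
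$$
There are $n^2-m_1b^2$ such entries, and all others are exact. Squaring, summing and dividing by $\|\mathcal{A}\|_F^2=\sum_{i,j}\exp(2\mathcal{P}_{i,j})$ gives the square of (2). ∎

### A.2. Analysis of the Refinements

**Proof of Proposition 4.1.** Let $(i,j)$ lie in a final region $S$ of scale $s_{\ell-1}$, with logits in $[a,a+r_\ell]$. Both $\mathcal{A}_{i,j}$ and $\mu_S$ lie in $[e^a,e^{a+r_\ell}]$. Also $\mu_S\le\delta_\ell$, because $S$ was not split at step $\ell$. Thus
$$
|\hat{\mathcal{A}}_{i,j}-\mathcal{A}_{i,j}|\le(e^{r_\ell}-1)\,e^a\le(e^{r_\ell}-1)\min\{\delta_\ell,\mathcal{A}_{i,j}\}.
$$
Regions of scale $1$ have no error. Squaring and summing, with either term of the minimum, gives the two Frobenius bounds.

For the spectral norm, let $v\in\mathbb{R}^n$ and take absolute values coordinatewise. Then $|(\hat{\mathcal{A}}-\mathcal{A})v|\le(e^r-1)\,\mathcal{A}|v|$ in every coordinate, so $\|(\hat{\mathcal{A}}-\mathcal{A})v\|_2\le(e^r-1)\|\mathcal{A}\|_2\|v\|_2$. ∎

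**Proof of Lemma 4.2.** Write $t=\mathcal{P}_{i,j}-\log\mu_S$, regarded as a function on $S$. Then $\mathcal{A}_{i,j}=\mu_Se^t$, $\operatorname{avg}_S t=0$ and $|t|\le r$. The mean minimizes the average squared deviation, so
$$
\operatorname{avg}_S t^2\le\operatorname{avg}_S(\mathcal{P}_{i,j}-a-r/2)^2\le r^2/4 .
$$
For every integer $h\ge2$, it follows that $\operatorname{avg}_S t^h\le r^{h-2}\operatorname{avg}_S t^2\le r^h/4$. We apply this termwise to two power series with nonnegative coefficients:
$$
\operatorname{avg}_S(e^t-1)^2=\sum_{h\ge2}\frac{2^h-2}{h!}\operatorname{avg}_S t^h\le\frac14\sum_{h\ge2}\frac{2^h-2}{h!}\,r^h=\frac14C_{2r},
$$
$$
\operatorname{avg}_S(e^t-1-t)\le\frac14\sum_{h\ge2}\frac{r^h}{h!}\le\frac12\sum_{h\ge2}(1-2^{1-h})\frac{r^h}{h!}=\frac12C_r .
$$
Multiplying the first line by $\mu_S^2$ gives the first claim. The left side of the second line equals $\mu_S^*/\mu_S-1$, and it is nonnegative because $e^t\ge1+t$. This gives the second claim. ∎

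**Proof of Proposition 4.3.** By Lemma 4.2, each of the $(n/b)^2-m_1$ unrefined regions contributes at most $\frac14b^2C_{2r}\delta^2$ to the squared error. Summing gives (2) with the factor $1/2$.

For optimality, take $b$ even and $1\le m_1<(n/b)^2$. Let $d=1$, $Q_i=1$ and $K_j=(-1)^j\,r/2$. In every region of scale $b$, half of the logits equal $r/2$ and half equal $-r/2$. So every score at this scale is $1$, and $\delta=1$. The squared ratio of the left side of (2) to its right side is
$$
\frac{(e^{r/2}-1)^2+(e^{-r/2}-1)^2}{2\,(e^r-1)^2},
$$
which tends to $1/4$ as $r\to0$. ∎
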